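\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short derivation of the short-wavelength Floquet spectrum\\
of the splay state in networks of pulse-coupled neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olmi, Politi and Torcini found that, for $N$ identical neurons globally coupled
by $\alpha$-pulses, the short-wavelength Floquet exponents of the splay state
are given to leading order by a universal profile, proportional to $1/N^2$ and
to the jump of the velocity field between reset and threshold. We give a short
and self-contained proof. The multipliers solve one exact scalar equation, in
which the leading contribution is a boundary term and the remainder is bounded
by one integration by parts. The proof holds for large $N$, with any fixed
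positive $C^2$ velocity field, any fixed pulse width and any fixed coupling
$g<1$. It provides error bounds, and it covers all multipliers except a bounded
number of long-wavelength ones.
\end{abstract}

\section{Introduction}

Identical pulse-coupled neurons can fire together \cite{MS}, fire
asynchronously \cite{AV}, or settle in a partially synchronized regime
\cite{V}. The basic asynchronous solution is the \emph{splay state}, in which
the $N$ neurons fire in turn at equal intervals. Abbott and van Vreeswijk
\cite{AV} studied its stability for $N=\infty$ through the density of the
membrane potentials. This describes perturbations of long wavelength (LW). A
finite network also has modes of short wavelength (SW), which vary appreciably
from one neuron to the next. For pulses of fixed width they become marginal as
$N\to\infty$ \cite{ZLPT}, so that their stability is decided by finite-size
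effects.

For leaky integrate-and-fire (LIF) neurons, whose equation of motion is linear,
Calamai, Politi and Torcini \cite{CPT} obtained the SW spectrum from an exact
eigenvalue equation. The result for a general velocity field is due to Olmi,
Politi and Torcini \cite{OPT}. They expand the spike-to-spike map to fourth
order in $1/N$ and solve four successive differential equations for its fixed
point. They then linearize the expanded map, postulate a two-scale form for the
eigenvectors, and solve three further pairs of equations. We know of no other
derivation for general fields. The later study \cite{OTP} relies on it and,
given the size of the calculation, treats other finite networks numerically.

Here we prove the result of \cite{OPT} without expanding either the map or its
eigenvectors. We follow a single neuron over its whole excursion from reset to
threshold, while the $n$-th spike of the network is displaced in proportion to
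$\mu^n$. The resulting perturbation of the forcing field is the time derivative
of an explicit function, which is of order $1/N^2$ for SW modes. Adding $g$
times this function to the perturbation of the potential moves the whole leading
effect to the two ends of the excursion. What is left in between is a rapidly
oscillating integral of order $1/N^3$. This is why only the velocities at reset
and at threshold appear in the answer.

Several ingredients are borrowed. Perturbing the firing times is a standard way
of studying phase locking; see Gerstner, van Hemmen and Cowan \cite{GHC}, Chow
\cite{C}, and Bressloff and Coombes \cite{BC}. The phase variable used in
Sec.~\ref{s:splay} comes from \cite{AV}. In the weakly coupled infinite network,
the high modes were already expressed in \cite{OTP} through the end-point values
of the phase response. Our contribution is an exact finite-$N$ equation for
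nonlinear neurons, Eq.~\eqref{exact}, arranged so that the SW spectrum can be
read off, together with the estimate that justifies doing so.

Section~\ref{s:model} defines the model and states the results. The forcing
field is computed in Sec.~\ref{s:field}, the splay state is constructed in
Sec.~\ref{s:splay}, and its spectrum is obtained in Sec.~\ref{s:stab}.
Section~\ref{s:concl} lists what is left open. The appendix, which is not needed
for the spectrum, gives the first correction to the period.

\section{Model and main results}\label{s:model}

The membrane potentials and the forcing field obey
\begin{equation}\label{model}
\dot u_i=F(u_i)+gE(t)\quad(i=1,\dots,N),\qquad
\ddot E+2\alpha\dot E+\alpha^2E=\frac{\alpha^2}{N}\sum_n\delta(t-t_n).
\end{equation}
A neuron that reaches $u=1$ emits a spike and restarts from $u=0$; the $t_n$ are
the spike times of the whole network. Throughout the paper,
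\[
F\in C^2[0,1],\qquad F>0,\qquad \alpha>0,\qquad g<1
\]
are fixed, and $N$ is large.

The condition $g<1$ is exactly the one under which the infinite network has a
splay state. Indeed, its period $T_0$ is defined by
\begin{equation}\label{I}
I(T_0)=1,\qquad I(T)=\int_0^1\frac{du}{g+TF(u)},\qquad
T>T_*=\max\{0,-g/\min F\}.
\end{equation}
We have $I'<0$ and $I(\infty)=0$. As $T\downarrow T_*$, $I$ tends to $1/g$ if
$g>0$, and to $+\infty$ if $g\le0$ (for $g<0$, because $F$ is Lipschitz). Hence
$T_0$ exists if and only if $g<1$, and it is unique. The limiting profile
$U_0(x)$ of the potentials is defined, for $0\le x\le 1$, by
\begin{equation}\label{U0}
\int_0^{U_0(x)}\frac{du}{g+T_0F(u)}=1-x .
\end{equation}
We fix any compact interval $J\subset(T_*,\infty)$ with $T_0$ in its interior.
All constants, including those implied by $O(\cdot)$, depend only on $F$,
$\alpha$, $g$ and $J$.

Just after a spike, we order the potentials as $u_1>\dots>u_N=0$. The
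\emph{event-driven map} \cite{ZLPT,CPT} sends the $N+1$ variables
$(u_1,\dots,u_{N-1},E,P)$, with $P=\alpha E+\dot E$, to their values just after
the next spike, reordered in the same way. A splay state of period $T$ is a
fixed point of this map with interspike interval $T/N$, and its \emph{Floquet
multipliers} are the eigenvalues of the Jacobian at that point. We write
\[
\tau=T/N,\qquad \cF(u)=F(u)+g/T,\qquad \phi_k=2\pi k/N\quad(-N/2<k\le N/2).
\]

The first result says that the splay state has no finite-size corrections below
the fourth order.

\medskip\noindent\textbf{Theorem 1.}
\emph{For all large $N$ there is a splay state with period $T\in J$. The period
and the potentials $\tilde u_j$ of any such state satisfy, uniformly in $j$,}
\[
T=T_0+O(N^{-4}),\qquad \tilde u_j=U_0(j/N)+O(N^{-4}).
\]

The second, and main, result describes the spectrum.

\medskip\noindent\textbf{Theorem 2.}
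\emph{There are positive integers $K$ and $M$ such that, for all large $N$ and
any splay state with $T\in J$, the following holds. For each $k$ with
$|k|\ge K$ there is exactly one multiplier of the form
\[
\mu_k=\e^{i\phi_k}\e^{(\lambda_k+i\omega_k)\tau},\qquad
\lambda_k,\omega_k\in\mathbb R,\qquad |\lambda_k+i\omega_k|<1/T ,
\]
and it satisfies
\begin{equation}\label{main}
\lambda_k=\frac{g\alpha^2}{12}\,\frac{F(1)-F(0)}{\cF(1)\cF(0)}
\left(\frac{6}{1-\cos\phi_k}-1\right)\frac1{N^2}+O(|k|^{-3}),
\qquad \omega_k=O(|k|^{-3}).
\end{equation}
Every other multiplier satisfies $|\mu-1|<M/N$.}

\medskip
For the SW component, $\phi_k$ is bounded away from zero. Both errors are then
$O(N^{-3})$, and \eqref{main} is the formula of \cite{OPT}. By Theorem 1, $\cF$
may be evaluated there with $T_0$ in place of $T$.

Theorem 2 contains somewhat more than that formula. It requires two derivatives
of $F$ instead of four, and it accounts for all but at most $2K$ of the $N+1$
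multipliers. Moreover, $6/(1-\cos\phi)-1\ge8/\phi^2$. So, if
$g[F(1)-F(0)]\ne0$ and $K$ is taken large enough, the leading term dominates the
error and all these $\lambda_k$ have the sign of $g[F(1)-F(0)]$. When this sign
is positive, the splay state is unstable for all large $N$. When it is negative,
an instability can only come from the remaining LW multipliers.

\section{Forcing field}\label{s:field}

One family of functions serves for both the splay state and its perturbations.
Let $T\in J$, let $\mu\ne0$ be complex, and suppose that
$z=\mu\e^{\alpha\tau}\ne1$. The problem
\begin{equation}\label{Emu}
\ddot E_\mu+2\alpha\dot E_\mu+\alpha^2E_\mu
=\frac{\alpha^2}{N}\sum_{n\in\mathbb Z}\mu^n\delta(t-n\tau),\qquad
E_\mu(t+\tau)=\mu E_\mu(t),
\end{equation}
is solved by
\begin{equation}\label{Eform}
E_\mu(t)=\frac{\alpha^2}{N}\,\e^{-\alpha t}
\left[\frac{z\,t}{z-1}+\frac{z\,\tau}{(z-1)^2}\right],\qquad 0\le t\le\tau .
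\end{equation}
Indeed, the extension of this function is continuous, and its derivative jumps
by $\mu^n\alpha^2/N$ at $n\tau$. The solution is unique, because a nonzero
homogeneous solution $(c_0+c_1t)\e^{-\alpha t}$ can satisfy the second condition
in \eqref{Emu} only if $z=1$.

The field of a splay state is $E_1$. Put $\eps=E_1-1/T$. With $b=\alpha\tau$ and
$x=t/\tau\in[0,1]$, Eq.~\eqref{Eform} gives
\begin{equation}\label{eps}
T\eps=\e^{-bx}\left[\frac{b^2x}{1-\e^{-b}}+\frac{b^2}{4\sinh^2(b/2)}\right]-1
=\frac{b^2}{2}\left[\frac1{12}-\Big(x-\frac12\Big)^2\right]+O(b^3).
\end{equation}
The expression is analytic in $(b,x)$ near $b=0$, so the expansion can be
differentiated in $x$. Thus
\begin{equation}\label{epsb}
\eps=O(N^{-2}),\qquad \dot\eps=O(N^{-1}),\qquad
\eps(0)=-\frac{\alpha^2T}{12N^2}+O(N^{-3}).
\end{equation}
Integrating \eqref{Emu} with $\mu=1$ over one period gives
$\int_0^\tau\eps\,dt=0$. The leading term of \eqref{eps} is even about $x=1/2$,
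so $\int_0^\tau(t-\tau/2)\,\eps\,dt=O(N^{-5})$.

Now let $p=1$ or $2$, and let $f$ have derivatives of size $O(1)$ up to order
$p$ inside each interval $(n\tau,(n+1)\tau)$. By Taylor's formula about the
midpoint, each such interval contributes $O(N^{-3-p})$ to $\int f\eps\,dt$.
Therefore
\begin{equation}\label{avg}
\int_0^{j\tau}f\,\eps\,dt=O(N^{-2-p}),\qquad j=0,\dots,N .
\end{equation}

\section{Splay state solution}\label{s:splay}

Extend $F$ to a $C^2$ function on $\mathbb R$, with $F,F',F''$ bounded and with
$\cF$ bounded below by a positive constant for $T\in J$. For $T\in J$, let $U$
solve
\begin{equation}\label{U}
\dot U=\cF(U)+g\eps(t),\qquad U(0)=0 .
\end{equation}
For large $N$ we have $\dot U>0$. Hence $T$ is the period of a splay state if
and only if $U(T)=1$, and in that case $\tilde u_j=U((N-j)\tau)$.

Divide \eqref{U} by $\cF(U)$ and integrate. Since $\dot U$ and $\ddot U$ are
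$O(1)$, we can apply \eqref{avg} with $f=1/\cF(U)$ and $p=2$:
\begin{equation}\label{phase}
\int_0^{U(j\tau)}\frac{du}{\cF(u)}
=j\tau+g\int_0^{j\tau}\frac{\eps\,dt}{\cF(U)}=j\tau+O(N^{-4}).
\end{equation}
For $j=N$ this reads
\[
\int_1^{U(T)}\frac{du}{\cF(u)}=T\,[1-I(T)]+O(N^{-4}).
\]
The left side is continuous in $T$ and vanishes exactly when $U(T)=1$. For large
$N$ the right side has opposite signs at the two ends of $J$, so a splay state
exists. Any splay state with $T\in J$ has $I(T)=1+O(N^{-4})$. Since $I'$ is
bounded away from zero on $J$, it follows that $T=T_0+O(N^{-4})$. Finally,
divide \eqref{phase} by $T$, replace $j$ by $N-j$ and $T$ by $T_0$, and compare
with \eqref{U0}. This gives $\tilde u_j=U_0(j/N)+O(N^{-4})$ and proves
Theorem~1.

We shall also need the factor by which a small deviation of the potential is
amplified between time $t$ and threshold,
\[
w(t)=\exp\int_t^TF'(U(t'))\,dt' .
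\]
By \eqref{U}, $\frac{d}{dt}\ln\cF(U)=F'(U)+g\eps F'(U)/\cF(U)$. Integrating over
$[0,T]$ and using \eqref{avg} with $p=1$, we obtain
\begin{equation}\label{w0}
w(0)=\frac{\cF(1)}{\cF(0)}+O(N^{-3}).
\end{equation}

\section{Linear stability analysis}\label{s:stab}

\subsection{Exact eigenvalue equation}

The threshold is crossed with positive velocity, so the event-driven map is
differentiable at the splay state. Append the spike time $t_n$ to its variables.
The Jacobian becomes block triangular and only gains an eigenvalue $1$.

We describe a tangent orbit by the shifts $s_n$ of the spike times $t_n=n\tau$,
the variation $\eta(t)$ of the field, and the variations $y_n(t)$ of the
potentials. Here $y_n$ is defined on $[n\tau,n\tau+T]$ and refers to the neuron
that is reset at spike $n$ and fires again at spike $n+N$. These variations are
taken at fixed time. The variations of the map variables at spike $n$ are
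obtained from them by adding $s_n$ times the unperturbed velocities, which is an
invertible change of coordinates independent of $n$. Linearizing \eqref{model}
and the reset and threshold conditions gives
\begin{gather}
\ddot\eta+2\alpha\dot\eta+\alpha^2\eta
=-\frac{\alpha^2}{N}\sum_ns_n\,\delta'(t-n\tau),\qquad
\dot y_n=F'(U(t-n\tau))\,y_n+g\eta,\label{lin1}\\
y_n(n\tau)=-\dot U(0)\,s_n,\qquad y_n(n\tau+T)=-\dot U(T)\,s_{n+N}.\label{lin2}
\end{gather}
Since $E$ is continuous, $y_n$ does not jump when another neuron fires.

Both $\dot U(0)$ and $\dot U(T)$ are nonzero, so these equations can be solved
backward as well as forward in time, and $0$ is not a multiplier. A number
$\mu\ne0,1$ is a multiplier if and only if they have a nonzero complex solution
with
\[
s_n=\mu^ns_0,\qquad \eta(t+\tau)=\mu\,\eta(t),\qquad y_n(t)=\mu^ny_0(t-n\tau).
\]
Suppose that $z\ne1$. Comparing \eqref{lin1} with the derivative of \eqref{Emu},
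the uniqueness argument of Sec.~\ref{s:field} gives $\eta=-s_0\dot E_\mu$. If
$s_0=0$, the whole solution vanishes, so we may set $s_0=1$. Thus $\mu$ is a
multiplier if and only if there is a function $y=y_0$ with
\[
\dot y=F'(U)\,y-g\dot E_\mu,\qquad y(0)=-\dot U(0),\qquad y(T)=-\mu^N\dot U(T).
\]

The key step is to pass to the variable $Y=y+gE_\mu$. Set
\[
\Delta=\eps(0)-E_\mu(0).
\]
We have $\dot U(0)=\cF(0)+g\eps(0)$, $\dot U(T)=\cF(1)+g\eps(0)$ and
$E_\mu(T)=\mu^NE_\mu(0)$. The problem therefore becomes
\[
\dot Y=F'(U)\,(Y-gE_\mu),\qquad Y(0)=-[\cF(0)+g\Delta],\qquad
Y(T)=-\mu^N[\cF(1)+g\Delta].
\]
The differential equation says that $\frac{d}{dt}(wY)=-g\,wF'(U)E_\mu$. Hence
$\mu\notin\{0,1,\e^{-\alpha\tau}\}$ is a multiplier if and only if
\begin{equation}\label{exact}
\mu^N[\cF(1)+g\Delta]=w(0)\,[\cF(0)+g\Delta]+gR,\qquad
R=\int_0^Tw\,F'(U)\,E_\mu\,dt .
\end{equation}
No approximation has been made in this equation.

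\subsection{Large $N$ limit}

We measure the distance of $\mu\neq0$ from the LW region by
\[
m=N\min\{1,|\mu-1|\}\le N,
\]
and assume that $m$ exceeds a large constant. Then
$|z-1|\ge|\mu-1|-\alpha\tau\ge m/(2N)$, so both $1/(z-1)$ and $z/(z-1)$ are
$O(N/m)$. By \eqref{Eform} and \eqref{epsb},
\[
E_\mu=O(m^{-2})\ \text{ on }[0,\tau],\qquad \Delta=O(m^{-2}).
\]
The primitive of $E_\mu$ gains a further factor $1/m$, because the contributions
of successive intervals form a geometric sum. For $0\le j<N$ and
$0\le r\le\tau$,
\[
\int_0^{j\tau+r}E_\mu\,dt
=\frac{\mu^j-1}{\mu-1}\int_0^\tau E_\mu\,dt+\mu^j\int_0^rE_\mu\,dt
=O\!\left(\frac{1+|\mu|^N}{m^3}\right).
\]
The function $wF'(U)$ and its derivative are $O(1)$. One integration by parts
therefore shows that $R$ obeys the same bound.

Divide \eqref{exact} by $\cF(1)+g\Delta$, which is bounded away from zero, and
let $D(\mu)$ be the left side minus the right side. In the region considered,
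$D$ is holomorphic and its zeros are exactly the multipliers. Using \eqref{w0},
we find
\begin{equation}\label{D}
D(\mu)=\mu^N-1-\kappa\,\Delta+O\!\left(\frac{1+|\mu|^N}{m^3}\right),\qquad
\kappa=\frac{g}{\cF(0)}-\frac{g}{\cF(1)}=g\,\frac{F(1)-F(0)}{\cF(1)\cF(0)} .
\end{equation}

\subsection{Floquet spectrum}

Let $|k|\ge K$ with $K$ large, and write $\mu=\e^{i\phi_k+\zeta/N}$ with
$|\zeta|\le1$. We have $|\mu-\e^{i\phi_k}|\le2/N$ and
$4|k|\le N|\e^{i\phi_k}-1|\le2\pi|k|$. Together with $N\ge2|k|$, this gives
\begin{equation}\label{mk}
2|k|\le m\le2\pi|k|+2 .
\end{equation}
Thus $D=\e^\zeta-1+O(k^{-2})$ on the disc $|\zeta|\le1$, where
$|\e^\zeta-1|\ge|\zeta|/4$. By Rouch\'e's theorem, $D$ has exactly one zero with
$|\zeta|<1$. This zero is $\mu_k$, and $\zeta=(\lambda_k+i\omega_k)T$. The same
inequality shows that $\zeta=O(k^{-2})$, so \eqref{D} yields
\begin{equation}\label{zeta}
(\lambda_k+i\omega_k)\,T=\kappa\,\Delta+O(|k|^{-3}).
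\end{equation}

It remains to evaluate $\Delta$. We have $z=\e^{i\phi_k}+O(1/N)$, and the
derivative of $z/(z-1)^2$ is $O(N^3/|k|^3)$ on the segment joining these two
points. By \eqref{Eform},
\[
E_\mu(0)=\frac{\alpha^2T}{N^2}\,\frac{z}{(z-1)^2}
=-\frac{\alpha^2T}{2N^2(1-\cos\phi_k)}+O(|k|^{-3}).
\]
With the value of $\eps(0)$ from \eqref{epsb}, this gives
\[
\Delta=\frac{\alpha^2T}{12N^2}\left(\frac{6}{1-\cos\phi_k}-1\right)+O(|k|^{-3}).
\]
The real and imaginary parts of \eqref{zeta} are now the two statements in
\eqref{main}.

Finally, let $\mu$ be any multiplier with $m\ge M$, where $M\ge2\pi K+2$ is a
large constant. By \eqref{D}, $\mu^N-1=O\big((1+|\mu|^N)/M^2\big)$. This forces
first $|\mu|^N\le2$, and then $\mu^N=\e^\zeta$ with $|\zeta|<1$. So
$\mu=\e^{i\phi_k+\zeta/N}$ for some $k$. The upper bound in \eqref{mk}, which
holds for every $k$, gives $|k|\ge K$, and therefore $\mu=\mu_k$. All other
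multipliers have $m<M$, which for $N\ge M$ means $|\mu-1|<M/N$. This proves
Theorem~2.

\section{Conclusions}\label{s:concl}

Equation \eqref{zeta} explains the universality found in \cite{OPT}. The leading
exponent is the product of two factors. The first, $\kappa$, is the coupling
times the jump of the phase response $1/\cF$ between threshold and reset. The
second, $\Delta/T$, involves only the pulse train. Within it, the term $-1$ of
\eqref{main} comes from the dip of the stationary field at the firing times, and
the term $6/(1-\cos\phi_k)$ from the displacement of the spikes.

For $1\ll|k|\ll N$ the leading term reduces to $\kappa\alpha^2/(2\pi k)^2$. This
is the tail obtained in \cite{OTP} for an infinite network at weak coupling.
Theorem~2 shows that it holds in large finite networks for every fixed $g<1$.

We have not determined the stability of the remaining LW multipliers; at weak
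coupling these modes are the subject of the mean-field theory of \cite{AV}. When
$F(1)=F(0)$, our result only bounds the SW exponents by $O(N^{-3})$, whereas the
simulations of \cite{CPT} indicate real parts of order $N^{-4}$ or smaller.
Lastly, our constants depend on $\alpha$, so nothing is claimed for pulses whose
width shrinks with $N$, which are known to behave differently \cite{ZLPT}.

\appendix
\section{Fourth-order correction to the period}

The coefficient of $N^{-4}$ in $T-T_0$ was considered in \cite{OPT} for LIF
neurons. It can be found for any $F$ satisfying our assumptions by keeping one
more term in \eqref{eps}. With $r=t-\tau/2$,
\[
T\eps=\frac{\alpha^2}{2}\Big(\frac{\tau^2}{12}-r^2\Big)
+\frac{\alpha^3}{3}\,r\Big(r^2-\frac{\tau^2}{4}\Big)+O(N^{-4}),
\qquad 0\le t\le\tau,
\]
and therefore
\[
\int_0^\tau r\,\eps\,dt=-\frac{\alpha^3\tau^5}{360\,T}+O(N^{-6}),\qquad
\int_0^\tau r^2\eps\,dt=-\frac{\alpha^2\tau^5}{360\,T}+O(N^{-6}).
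\]
Let $f=1/\cF(U)$, a $C^1$ function on $[0,T]$. The oscillation of $\ddot f$
within an interspike interval is uniformly $o(1)$, since $F''$ is uniformly
continuous on $[0,1]$ and $\dot\eps=O(1/N)$. Expanding $f$ to second order about
each midpoint and adding the contributions, we obtain Riemann sums for $\dot f$
and $\ddot f$:
\[
\int_0^Tf\eps\,dt=-\frac{\alpha^2\tau^4}{720\,T}\Big[2\alpha f+\dot f\Big]_0^T
+o(N^{-4}).
\]
By \eqref{phase}, $g$ times the left side equals $T[I(T)-1]$. Moreover,
$\dot f=-F'(U)/\cF(U)+O(N^{-2})$ and $T^2I'(T)=-\int_0^1F/\cF^2\,du$. Hence
\begin{equation}\label{T4}
T-T_0=\frac{g\alpha^2T_0^4}{720\,N^4}\;
\frac{\big[(2\alpha-F')/\cF\big]_{u=0}^{u=1}}{\int_0^1F/\cF^2\,du}+o(N^{-4}),
\end{equation}
where $\cF$ may be evaluated at $T_0$.

For $F=a-u$, Eq.~\eqref{I} gives $\cF(0)=1/(1-\e^{-T_0})$ and
$\cF(1)=\e^{-T_0}\cF(0)$. With $S=\e^{T_0}+\e^{-T_0}-2$, Eq.~\eqref{T4} becomes
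\[
T-T_0=\frac{\alpha^2(2\alpha+1)}{720}\,\frac{gS}{T_0^2-gS}\,\frac{T_0^5}{N^4}
+o(N^{-4}).
\]
This agrees with Appendix B of the preprint version of \cite{OPT}, except that
our factor $\alpha^2(2\alpha+1)$ appears there as
$6-K(\alpha)=\alpha^2(2\alpha+1)-360\alpha^4$. The absence of the quartic term
can be checked independently. Integrating the LIF equation against the Fourier
series of $E_1$ gives the exact condition
\[
\frac1{1-\e^{-T}}=a+\frac gT\sum_{l\in\mathbb Z}
\frac{\alpha^2}{(\alpha+i\nu_l)^2(1+i\nu_l)},\qquad \nu_l=\frac{2\pi l}{\tau}.
\]
Since $\sum_{l\ne0}\nu_l^{-4}=\tau^4/720$ and odd powers cancel, the sum equals
$1-\alpha^2(2\alpha+1)\tau^4/720+O(\tau^6)$. The discrepancy has no effect on
Eq.~\eqref{main}.

\end{document}
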